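# The oracle complexity of linear, second-order cone and semidefinite cuts in eigenvalue optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cutting surface method of Oskoorouchi and Mitchell relaxes a semidefinite cut to the second-order cone cuts given by its $2\times2$ principal submatrices. We determine what this relaxation gains and loses in oracle calls. The problem is to minimize, to accuracy $\varepsilon$, the largest eigenvalue of a 1-Lipschitz affine matrix function over the unit ball. Cuts are built from all eigenvalues within $\tau$ of the largest. We consider deterministic methods that respect the sign symmetries of their cuts, as the exact analytic center method does.

For sufficiently many variables, and matrices whose order is a sufficiently large polynomial in $1/\varepsilon$, the optimal number of calls is, up to logarithmic factors,
$$\min\{\varepsilon^{-2},\ (\varepsilon\min\{\tau,\theta\})^{-1/2}\}.$$
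Here $\theta=\varepsilon$ for linear cuts, $\theta=\varepsilon^{1/3}$ for second-order cone cuts, and $\theta=1/\varepsilon$ for semidefinite cuts. Thus second-order cone cuts attain $\varepsilon^{-2/3}$ and no better, and the same holds for principal submatrices of any fixed larger order. In this classification, symmetry is needed only for the lower bound $\varepsilon^{-2/3}$. We also prove that bound for randomized methods that see only approximate spectral sums of the cuts.

**Keywords:** Second-order cone, semidefinite cut, eigenvalue optimization, oracle complexity, lower bounds.

## 1 Introduction

Cuts built from several eigenvectors have a long history in eigenvalue optimization. Cullum, Donath and Wolfe [5] and Oustry [20] use all eigenvalues within a tolerance of the extreme one. Helmberg and Rendl [10] use semidefinite models in a bundle method, and Oskoorouchi and Goffin [18] use semidefinite cuts (SDCs) in an analytic center method.

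Oskoorouchi and Mitchell [19] replace each SDC by the second-order cone cuts (SOCCs) from its $2\times2$ principal submatrices, following Kim, Kojima and Yamashita [12]. For feasibility problems containing a ball of radius $\varepsilon$, their second-order cone cutting surface method (SOCCSM) has a bound proportional to $\varepsilon^{-2}$. For eigenvalue problems they report that the relaxation is faster in practice than the SDC. Blekherman et al. [3] and Bertsimas and Cory-Wright [2] later studied how well such relaxations approximate the semidefinite cone. These results do not say how many oracle calls the best method needs with each kind of cut.

Some related bounds are known. With one subgradient per call, the complexity in high dimension is of order $\varepsilon^{-2}$; see Nemirovski and Yudin [15]. The smoothing technique of Nesterov [17] takes $O(\sqrt{\log n}/\varepsilon)$ iterations for matrices of order $n$, and d'Aspremont [1] shows that leading eigenvectors suffice for it. For a maximum of affine functions, Carmon et al. [4] reach roughly $\varepsilon^{-2/3}$ linear system solves; see also Doikov [7]. The lower bound in [4] concerns local oracles, whereas cuts carry global information.

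We classify the three kinds of cuts for every tolerance $\tau$. The table gives the optimal number of calls, up to logarithmic factors, when the number of variables is large and $n$ is a sufficiently large polynomial in $1/\varepsilon$.

| Tolerance | Linear cuts | SOCCs | SDC |
|---|---|---|---|
| $\tau\le\varepsilon^3$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $\varepsilon^3\le\tau\le\varepsilon$ | $(\varepsilon\tau)^{-1/2}$ | $(\varepsilon\tau)^{-1/2}$ | $(\varepsilon\tau)^{-1/2}$ |
| $\varepsilon\le\tau\le\varepsilon^{1/3}$ | $\varepsilon^{-1}$ | $(\varepsilon\tau)^{-1/2}$ | $(\varepsilon\tau)^{-1/2}$ |
| $\tau>\varepsilon^{1/3}$ | $\varepsilon^{-1}$ | $\varepsilon^{-2/3}$ (∗) | $1+(\varepsilon\tau)^{-1/2}$ |

The lower bound (∗) is for *symmetric* methods, a class that contains SOCCSM with exact centers and all the methods attaining the upper bounds. Some restriction is necessary here, because an unrestricted method can undo the relaxation. The other lower bounds hold for all deterministic methods.

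The upper bounds for linear cuts are essentially known, and the first row is close to the classical subgradient bound. To our knowledge, the tight dependence on $\tau$ and both sides of (∗) are new. They rest on two observations. An SOCC retains the square of an off-diagonal entry, which is enough to compute the Hessian of the smoothed objective. It loses the sign of that entry, and a hard problem can be encoded in these signs.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the unit ball of $\mathbb R^m$, $\mathbf 1$ for the all-one vector, and $\oplus$ for a block diagonal sum. The letters $c$ and $C$ denote positive absolute constants. Throughout, $0<\varepsilon\le1/2$.

Let $M(y)$ be a symmetric $n\times n$ matrix that is affine in $y\in\mathbb R^m$, and consider
$$f^*=\min_{y\in\mathbb B}f(y),\qquad f(y)=\lambda_{\max}(M(y)).\tag{1}$$
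This is Problem (31) of [19] with the ball as its only constraint, after changing sign and absorbing the linear term into the matrix. A point $y\in\mathbb B$ is *$\varepsilon$-optimal* if $f(y)\le f^*+\varepsilon$. We fix the scale as follows.

**Assumption 1** *$\|M(y)-M(y')\|\le\|y-y'\|$ for all $y,y'$.*

**Definition 1** *Let $\tau\in[0,\infty]$ and $k\in\{1,2,\dots,\infty\}$. At $\bar y\in\mathbb B$, the oracle of order $k$ chooses orthonormal eigenvectors $Q=(q_1,\dots,q_p)$ for all eigenvalues of $M(\bar y)$ that are at least $f(\bar y)-\tau$. With $B(y)=Q^TM(y)Q$, it returns the cuts*
$$B_S(y)\preceq zI,\qquad S\subseteq\{1,\dots,p\},\quad 1\le|S|\le k,$$
*where $B_S$ is the principal submatrix indexed by $S$. Each cut is given by its polynomial $\det(zI-B_S(y))$.*

The polynomial determines both the cut and its logarithmic barrier. Order 1 gives the linear cuts $B_{ii}(y)\le z$. Order 2 gives the SOCCs of [19], and amounts to knowing the functions $B_{ii}(y)$ and $B_{ij}(y)^2$. Order $\infty$ gives the SDC. The oracle described in [19] has $\tau=0$.

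**Definition 2** *A deterministic method is symmetric if the following holds for every diagonal matrix $R$ with diagonal entries $\pm1$. Whenever each polynomial received so far is invariant under $y\mapsto Ry$, the next point of the method, whether a query or the output, is fixed by $R$.*

In particular, the first query is the origin. The projected subgradient method and the center of gravity method, started there, are symmetric.

Let $N_k=N_k(\varepsilon,\tau,m,n)$ be the least number of calls with which a symmetric method finds an $\varepsilon$-optimal point, for every instance and every choice of eigenvectors. We compare it with
$$\Gamma_k=\min\{m,\ \varepsilon^{-2},\ (\varepsilon\min\{\tau,\theta_k\})^{-1/2}\},\tag{2}$$
where $\theta_1=\varepsilon$, $\theta_k=\varepsilon^{1/3}$ for $2\le k<\infty$, and $\theta_\infty=1/\varepsilon$.

For $0<\mu\le1$, let
$$F_\mu(y)=\mu\log\operatorname{tr}\exp(M(y)/\mu).$$
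This function is convex and 1-Lipschitz, and $f\le F_\mu\le f+\mu\log n$ [17]. Fix $y$, and let $q_1,\dots,q_n$ be an orthonormal eigenbasis of $M(y)$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Put
$$b_{ij}(h)=q_i^T(M(y+h)-M(y))q_j,\qquad \pi_i=\frac{e^{\lambda_i/\mu}}{\sum_je^{\lambda_j/\mu}},\qquad w_{ij}=\frac{\pi_i-\pi_j}{\lambda_i-\lambda_j},$$
with $w_{ij}=\pi_i/\mu$ when $\lambda_i=\lambda_j$. By the divided difference formula for trace functions, the first two derivatives of $F_\mu$ at $y$ in direction $h$ are
$$g(h)=\sum_i\pi_ib_{ii}(h),\qquad H(h)=\sum_{i,j}w_{ij}b_{ij}(h)^2-\frac{g(h)^2}{\mu}.\tag{3}$$
The logarithmic mean is at most the arithmetic mean, so $0\le w_{ij}\le(\pi_i+\pi_j)/(2\mu)$. Also $\sum_jb_{ij}(h)^2\le\|h\|^2$ for each $i$. Hence
$$0\le H(h)\le\sum_{i,j}w_{ij}b_{ij}(h)^2\le\|h\|^2/\mu.\tag{4}$$

We use the theorem of Stahl [21, Theorems 1 and 2]. If $X$ and $Y$ are symmetric and $Y\succeq0$, then $\operatorname{tr}e^{X-tY}=\int e^{-ts}\,d\nu(s)$ for $t\ge0$, where $\nu$ is a positive measure on $[\lambda_{\min}(Y),\lambda_{\max}(Y)]$. Estimates like the next one are also used by Li and Cevher [13].

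**Lemma 3** *For all $y$ and $h$,*
$$\tfrac12e^{-2\|h\|/\mu}H(h)\le F_\mu(y+h)-F_\mu(y)-g(h)\le\tfrac12e^{2\|h\|/\mu}H(h).$$

**Proof.** Apply Stahl's theorem with $X=M(y)/\mu$ and $Y=(\|h\|I-M(y+h)+M(y))/\mu$. After a change of variable,
$$\varphi(t):=F_\mu(y+th)=\mu\log\int e^{ts/\mu}\,d\nu(s),$$
with $\nu$ positive and supported in $[-\|h\|,\|h\|]$. Thus $\mu\varphi''(t)$ and $\mu^2\varphi'''(t)$ are the second and third central moments of a probability measure on that interval. It follows that $|\varphi'''|\le(2\|h\|/\mu)\varphi''$. On $[0,1]$, therefore, $\varphi''$ lies between $e^{-2\|h\|/\mu}H(h)$ and $e^{2\|h\|/\mu}H(h)$. Integrate twice. ■

## 3 An accelerated method for the three kinds of cuts

Each kind of cut yields a local model of the objective, and one algorithm handles all three.

**Definition 4** *Let $F$ be convex and 1-Lipschitz. An oracle yields $(L,r,\eta)$-models of $F$ if its answer at $y$ determines a finite convex function $\psi_y$ such that, for $\|h\|\le r$ and $y+h\in\mathbb B$,*
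$$\psi_y(h)\le F(y+h)-F(y)+\eta,\tag{5}$$
$$F(y+h/2)-F(y)\le\tfrac12\psi_y(h)+\tfrac L8\|h\|^2+\eta.\tag{6}$$

The first model uses the familiar quadratic accuracy of a spectral compression; compare Ding and Grimmer [6].

**Lemma 5** *For $\tau>0$, the oracle of order $\infty$ yields $(16/\tau,1,0)$-models of $f$.*

**Proof.** Take $\psi_y(h)=\lambda_{\max}(B(y+h))-f(y)$. Compression does not increase the largest eigenvalue, which gives (5). With $b=\lambda_{\max}(B(y+h))$, we claim that
$$f(y+h)\le b+8\|h\|^2/\tau.\tag{7}$$
Since $b\ge f(y)-\|h\|$, we have $f(y+h)-b\le2\|h\|$. This proves (7) when $\|h\|>\tau/4$.

Otherwise, split $M(y+h)$ along the range of $Q$ and its complement. The complementary block is at most $(b-\tau/2)I$, and the off-diagonal block has norm at most $\|h\|$. A unit vector with component $w$ in the complement therefore has Rayleigh quotient at most
$$b-\tfrac\tau2\|w\|^2+2\|h\|\|w\|\le b+2\|h\|^2/\tau.$$
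This proves (7). Apply it to $h/2$ and use $\psi_y(h/2)\le\psi_y(h)/2$ to obtain (6). ■

**Lemma 6** *Let $\tau>0$, $\xi=ne^{-\tau/(2\mu)}$ and $\eta=4\xi/\mu$. The oracle of order 1 yields $(1/\mu,1,\eta)$-models of $F_\mu$. The oracle of order 2 yields $(6/\tau,\mu/5,\eta)$-models of $F_\mu$.*

**Proof.** Let $\tilde g$ and $\tilde H$ be the forms (3) for $B$ in place of $M$. The linear cuts determine $\tilde g$. The SOCCs determine $\tilde H$, since off-diagonal entries occur in it only through their squares.

Complete $Q$ to an eigenbasis and let $\|h\|\le1$. The omitted weight $\bar\pi=\sum_{i>p}\pi_i$ is at most $\xi$. The weights for $B$ are $\pi_i/(1-\bar\pi)$ and $w_{ij}/(1-\bar\pi)$. Hence
$$|g(h)-\tilde g(h)|\le2\xi,\qquad|g(h)^2-\tilde g(h)^2|\le4\xi.$$
By (4), the renormalization changes $\sum_{i,j\le p}w_{ij}b_{ij}(h)^2$ by at most $\xi/\mu$.

Consider an omitted pair $i\le j$ with $j>p$. If $\lambda_i\ge\lambda_1-\tau/2$, then $w_{ij}\le2\pi_i/\tau$. Otherwise $w_{ij}\le\pi_i/\mu\le\xi/(n\mu)$. The omitted pairs, in both orders, thus contribute between $0$ and $4\|h\|^2/\tau+2\xi/\mu$. Altogether,
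$$-5\xi/\mu\le H(h)-\tilde H(h)\le4\|h\|^2/\tau+7\xi/\mu.\tag{8}$$

For order 1 take $\psi_y=\tilde g$. Convexity gives (5), and (4) gives (6).

For order 2 take $\psi_y=\tilde g+\tilde H/3$, which is convex. When $\|h\|\le\mu/5$, Lemma 3 gives
$$F_\mu(y+h)-F_\mu(y)\ge g(h)+\tfrac13H(h),$$
$$F_\mu(y+h/2)-F_\mu(y)\le\tfrac12g(h)+\tfrac16H(h),$$
because $e^{-2/5}/2>1/3$ and $e^{1/5}/8<1/6$. Now (5) and (6) follow from (8). ■

Suppose that $(L,r,\eta)$-models of $F$ are available with $r\le1$. Increase $L$ if necessary so that $L\ge\varepsilon$. Put
$$\alpha=\min\{\sqrt{\varepsilon/(8L)},\ r^{2/3}\},\qquad\beta_t=(1-\alpha)^t.$$
Let $K$ be the least integer with $\beta_K\le\varepsilon/4$, and let $\delta=\alpha\varepsilon r/(80K)$.

The outer loop below is a contracting proximal scheme of the kind introduced by Doikov and Nesterov [8]. The inner loop follows the trust region method of Karimireddy, Stich and Jaggi [11]. The balance $\alpha\approx r^{2/3}$ is that of [4, 7]. Those two papers compare nearby Hessians in all directions, while we need only (5) and (6).

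**Algorithm 1** *Set $x_0=v_0=0$. Perform Steps 1–4 for $t=0,\dots,K-1$, and output $x_K$.*

**Step 1.** *Set $s=(1-\alpha)x_t+\alpha v_t$, $Y=(1-\alpha)x_t+\alpha\mathbb B$, $\gamma=\beta_{t+1}/\alpha^2$ and $\rho=r$.*

**Step 2.** *Let $Y_\rho=\{y\in Y:\|y-s\|\le\rho\}$ and set $y=s$. Repeat the following $\lceil(4\rho/r)\log(8/(\varepsilon\delta^2))\rceil$ times. Call the oracle at $y$, minimize*
$$\chi(h)=\psi_y(h)+\gamma(y-s)^Th+\tfrac\gamma2\|h\|^2$$
*subject to $y+h\in Y_\rho$ and $\|h\|\le r$, and replace $y$ by $y+h/2$.*

**Step 3.** *If $\|y-s\|>\rho/2$, double $\rho$ and return to Step 2.*

**Step 4.** *Set $x_{t+1}=y$ and $v_{t+1}=(y-(1-\alpha)x_t)/\alpha$.*

With the models of Lemmas 5 and 6, the algorithm is symmetric. If $R$ preserves all polynomials received, then by induction it preserves each subproblem, and so it fixes the unique minimizer.

## 4 Complexity analysis

### 4.1 Upper bounds

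Since $\alpha<1/2$, we have $\beta_K>\varepsilon/8$, and hence $\gamma\ge L\ge\varepsilon$. Also
$$K\le1+\alpha^{-1}\log(4/\varepsilon)\le5/(\alpha\varepsilon).$$
Together with $r\ge\alpha^{3/2}$, this gives $\delta\ge\alpha^{7/2}\varepsilon^2/400$. Consequently the condition
$$\eta\le(\alpha\varepsilon/10)^9\tag{9}$$
implies $\eta\le\varepsilon r\delta^2/192$.

**Lemma 7** *Assume (9), and let $y^\circ$ minimize $\Psi(y)=F(y)+\frac\gamma2\|y-s\|^2$ over $Y$. Steps 2 and 3 end with $\|y-y^\circ\|\le\delta$ after*
$$O\big((1+\|y^\circ-s\|/r)\log(1/(\alpha\varepsilon))\big)$$
*calls.*

**Proof.** Always $\rho<8$, since $\|y-s\|\le2$. Let $y_\rho$ minimize $\Psi$ over $Y_\rho$, and put $e=\Psi(y)-\Psi(y_\rho)$. Initially $e\le2$.

The vector $\frac r{2\rho}(y_\rho-y)$ is feasible in Step 2. By (5) and convexity, the minimizer $h$ therefore satisfies $\chi(h)\le-\frac r{2\rho}e+\eta$. By (6) and $\gamma\ge L$,
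$$\Psi(y+h/2)-\Psi(y)\le\tfrac12\chi(h)+\eta.$$
One repetition thus replaces $e$ by at most $(1-\frac r{4\rho})e+\frac32\eta$. At the end of Step 2,
$$e\le\varepsilon\delta^2/4+6\eta\rho/r\le\varepsilon\delta^2/2.$$
Strong convexity gives $\|y-y_\rho\|\le\delta\le\rho/4$.

If Step 3 does not double $\rho$, then $\|y_\rho-s\|<\rho$, so $y_\rho=y^\circ$. If $\rho\ge4\|y^\circ-s\|$, then $y_\rho=y^\circ$ and no doubling occurs. The last radius is therefore at most $\max\{r,8\|y^\circ-s\|\}$. Summing over the radii gives the count. ■

**Lemma 8** *Under (9), Algorithm 1 makes $O(\alpha^{-1}\log(1/\varepsilon)\log(1/(\alpha\varepsilon)))$ calls, and $F(x_K)\le\min_{\mathbb B}F+\varepsilon/2$.*

**Proof.** Let $y^*$ minimize $F$ over $\mathbb B$, and put
$$E_t=F(x_t)-F(y^*)+\tfrac{\beta_t}2\|v_t-y^*\|^2.$$
By Lemma 7, $v_{t+1}$ is within $\delta/\alpha$ of the minimizer $v^\circ$ over $\mathbb B$ of
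$$P(v)=F((1-\alpha)x_t+\alpha v)+\tfrac{\beta_{t+1}}2\|v-v_t\|^2.$$
Strong convexity of $P$ and convexity of $F$ give
$$P(v^\circ)+\tfrac{\beta_{t+1}}2\|v^\circ-y^*\|^2\le P(y^*)\le F(y^*)+(1-\alpha)E_t.$$
The left side is a 5-Lipschitz function of $v^\circ\in\mathbb B$. Hence
$$E_{t+1}+\tfrac{\beta_{t+1}}2\|v_{t+1}-v_t\|^2\le(1-\alpha)E_t+5\delta/\alpha.$$
Divide by $\beta_{t+1}$ and sum. Since $E_0\le3/2$ and $5K\delta/(\alpha\beta_K)\le1/2$,
$$\frac{E_K}{\beta_K}+\frac12\sum_{t<K}\|v_{t+1}-v_t\|^2\le2.$$
Thus $E_K\le\varepsilon/2$ and $\sum_t\|v_{t+1}-v_t\|\le2\sqrt K$.

In iteration $t$ we have $\|y^\circ-s\|\le\alpha\|v_{t+1}-v_t\|+\delta$. The factors $1+\|y^\circ-s\|/r$ in Lemma 7 therefore sum to at most
$$2K+2\alpha\sqrt K/r\le2K+2\sqrt{K/\alpha}=O(\alpha^{-1}\log(1/\varepsilon)).\qquad■$$

**Lemma 9** *For every $k$, $N_k\le C\,\Gamma_k\log^3(n/\varepsilon)$. Moreover, $N_\infty\le C\,\Gamma_\infty\log^2(1/\varepsilon)$.*

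**Proof.** The center of gravity method takes $O(m\log(1/\varepsilon))$ calls, and the subgradient method takes $O(\varepsilon^{-2})$ calls [15, 16]. It remains to attain the third term of (2) when $\tau\ge\varepsilon^3$.

For $k=\infty$, use Lemmas 5 and 8. Here $\alpha^{-1}=O(1+(\varepsilon\tau)^{-1/2})$.

For finite $k$, take
$$\mu=\frac{\min\{\tau,\varepsilon\}}{C_0\log(n/\varepsilon)}.$$
For a large absolute constant $C_0$, both models of Lemma 6 have $\alpha\ge\mu/5$, while
$$\mu\ge(\varepsilon/n)^4/C_0,\qquad\xi\le n(\varepsilon/n)^{C_0/2}.$$
Since $n/\varepsilon\ge2$, a sufficiently large $C_0$ gives (9) and $\mu\log n\le\varepsilon/2$. The output is then $\varepsilon$-optimal for $f$.

The model of order 1 has $\alpha^{-1}=O((\varepsilon\mu)^{-1/2})$. This settles $k=1$, and every finite $k$ when $\tau<\varepsilon$. For $\tau\ge\varepsilon$, the model of order 2 has
$$\alpha^{-1}=O\big((\varepsilon\tau)^{-1/2}+(\log(n/\varepsilon)/\varepsilon)^{2/3}\big),$$
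which settles the remaining cases. ■

### 4.2 Lower bounds

We adapt the classical chain and resisting oracle arguments [15, 16]. The difference is that a cut may involve all the variables, provided it is even in the later ones.

**Definition 10** *An instance on $\mathbb R^T$, with a rule for choosing eigenvectors, is a chain of order $k$ if the following holds for $0\le t<T$. At every query supported on the first $t$ coordinates, all polynomials returned by the oracle of order $k$ are even in each of $y_{t+2},\dots,y_T$. The chain is strict if they do not involve these variables. Its gap is*
$$\min\{f(y):y\in\mathbb B,\ y_T=0\}-f^*.$$

Adding unused variables, or constant diagonal entries below $f^*$, does not affect the arguments below. It therefore suffices to build examples with at most $m$ variables and order at most $n$.

**Lemma 11** *Suppose that a chain on $\mathbb R^T$ has gap greater than $\varepsilon$. If $m\ge T$, every symmetric method needs at least $T$ calls. If the chain is strict and $m\ge2T$, so does every deterministic method.*

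**Proof.** Suppose that at most $T-1$ calls are made. List the queries and then the output as $y^1,\dots,y^T$, repeating the output if necessary.

For a symmetric method, induction shows that $y^i$ is supported on the first $i-1$ coordinates. Indeed, the first $i$ answers are then even in every $y_j$ with $j>i$, so these coordinates of $y^{i+1}$ vanish. The $T$th coordinate of the output is therefore zero.

For a strict chain, use the instance $M(U^Ty)$, where $U=(u_1,\dots,u_T)$ is built during the run. After seeing $y^i$, choose a unit vector $u_i$ orthogonal to $y^1,\dots,y^i$ and $u_1,\dots,u_{i-1}$. Then $U^Ty^i$ is supported on the first $i-1$ coordinates, and its answer depends only on $u_1,\dots,u_i$. All answers are consistent with the final $U$, and the output is orthogonal to $u_T$. ■

Our first example consists of arrow matrices. Fix integers $J,\ell\ge1$ and numbers $\sigma\ge0$ and $0<\kappa\le1$. For $x\in\mathbb R^\ell$, put
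$$\Delta x=\tfrac14(x_1-x_2;\dots;x_{\ell-1}-x_\ell),\qquad W(x)=\begin{pmatrix}\sigma&(\Delta x)^T\\ \Delta x&-\sigma I\end{pmatrix}-\frac{\kappa x_1}{4\sqrt\ell}I.$$
With $T=J\ell$ and $y=(y^{(1)};\dots;y^{(J)})$, let
$$M(y)=\bigoplus_{i=1}^J\big(W(y^{(i)})-2(i-1)\sigma I\big).\tag{10}$$
This matrix has order $T$ and satisfies Assumption 1. The largest eigenvalue of $W(x)$ is
$$w(x)=\sqrt{\sigma^2+\|\Delta x\|^2}-\kappa x_1/(4\sqrt\ell),$$
and all the others are at most $w(x)-2\sigma$.

If $x_\ell=0$, then $|x_1|\le4\sqrt\ell\,\|\Delta x\|$, and the Cauchy–Schwarz inequality gives
$$w(x)\ge\sigma\sqrt{1-\kappa^2}\ge\sigma-\sigma\kappa^2.\tag{11}$$
Since $f(\mathbf1/\sqrt T)=\sigma-\kappa/(4\ell\sqrt J)$, the gap is at least
$$\frac{\kappa}{4\ell\sqrt J}-\sigma\kappa^2-2(J-1)\sigma.\tag{12}$$

**Lemma 12** *Let $n\ge\varepsilon^{-2}$. Every deterministic method needs at least $c\,\Gamma_\infty-1$ calls to an oracle of any order, and at least $c\min\{m,1/\varepsilon\}-1$ calls to the oracle of order 1.*

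**Proof.** We begin with order 1. Take $J=1$, $\sigma=0$, $\kappa=1$ and $\ell=\lfloor\min\{m,1/\varepsilon\}/5\rfloor$. We may assume $\ell\ge1$. By (12), the gap exceeds $\varepsilon$.

At a query supported on the first $t$ coordinates, the matrix is the direct sum of its leading block of order $t+1$ and a diagonal matrix. Choose eigenvectors inside that block, and coordinate vectors outside it. The leading block of $M(y)$ and all its diagonal entries involve only $y_1,\dots,y_{t+1}$. We have a strict chain of order 1, and Lemma 11 applies.

For arbitrary order, put $\sigma=\tau+\varepsilon^3$ and $s=\Gamma_\infty/400$. We may assume $s\ge1$. Then $\tau<1/\varepsilon$, and
$$s\le\frac1{400\varepsilon^2},\qquad s\le\frac1{200\sqrt{\varepsilon\sigma}}.$$

- If $\sigma>\varepsilon$, take $J=1$, $\ell=\lfloor s\rfloor$ and $\kappa=\sqrt{\varepsilon/\sigma}$. Then (12) is at least $49\varepsilon$.
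- If $\sigma\le\varepsilon$, take $J=\lfloor\min\{s,\varepsilon/\sigma\}\rfloor$, $\ell=\lfloor s/J\rfloor$ and $\kappa=1$. The subtracted terms in (12) total at most $2\varepsilon$, and
$$\ell\sqrt J\le s/\sqrt J\le\sqrt2\max\{\sqrt s,\ s\sqrt{\sigma/\varepsilon}\}<1/(12\varepsilon).$$

In both cases the gap exceeds $\varepsilon$ and $s/2\le T\le s$.

Now let $\bar y$ be supported on the first $t<T$ coordinates, and let block $i$ contain coordinate $t+1$. Later blocks exist only if $\kappa=1$. In that case (11) gives $f(\bar y)\ge-2(i-1)\sigma$, while their eigenvalues are at most $-2(i-1)\sigma-\sigma$. Since $\sigma>\tau$, they contribute no eigenvector.

Each of the first $i$ blocks contributes at most its top eigenvector. For block $i$, this vector lies in the span of $(1;0)$ and $(0;\Delta\bar y^{(i)})$. With eigenvectors chosen block by block, $B(y)$ is thus diagonal and involves only $y_1,\dots,y_{t+1}$. The chain is strict for every order, and Lemma 11 completes the proof. ■

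The second example hides a chain in the signs of off-diagonal entries. We need two published facts.

- For $d\ge3$ and $k\ge2$, there is a $d$-regular graph with at most $4d^k$ vertices and no cycle of length at most $k$ (Erdős and Sachs [9]). Its bipartite double cover has at most $8d^k$ vertices and no such cycle.
- The edges of a $d$-regular bipartite graph can be signed so that the signed adjacency matrix has norm at most $2\sqrt{d-1}$ (Marcus, Spielman and Srivastava [14]).

For $k=2$, one may simply use the complete bipartite graph $K_{d,d}$.

**Lemma 13** *Let $2\le k<\infty$ and $n\ge(10/\varepsilon^2)^{k+1}$. For every $\tau\in[0,\infty]$,*
$$N_k\ge\lfloor\min\{m,\varepsilon^{-2/3}\}/3\rfloor.$$

**Proof.** Let $T\ge1$ be the right side, and put $d=256T^3$. Let $A$ and $\tilde A$ be the unsigned and signed adjacency matrices of a bipartite graph as above. Define
$$G(u,v)=\frac{(u-v)A+(u+v)\tilde A}{2d}.$$
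Its entries are $u/d$ on positive edges and $-v/d$ on negative edges. In particular, $\|G(u,v)\|\le\max\{|u|,|v|\}$. The extreme eigenvalues of $A$ are $\pm d$, so for $|u|,|v|\le1$,
$$\Big|\lambda_{\max}(G(u,v))-\frac{|u-v|}2\Big|\le\frac2{\sqrt d}=\frac{T^{-3/2}}8.\tag{13}$$

Let $y_0$ denote the constant $T^{-1/2}$, and set
$$M(y)=\bigoplus_{j=1}^TG(y_{j-1},y_j).$$
Assumption 1 holds, and the order is at most $8Td^k\le(10/\varepsilon^2)^{k+1}$.

Evaluating at $\mathbf1/\sqrt T$ gives $f^*\le T^{-3/2}/8$. If $y_T=0$, some difference $|y_{j-1}-y_j|$ is at least $T^{-3/2}$, and so $f(y)\ge3T^{-3/2}/8$. The gap is at least $T^{-3/2}/4>\varepsilon$.

At a query supported on the first $t$ coordinates, the blocks $j\ge t+2$ vanish. Choose eigenvectors block by block, using coordinate vectors in these blocks. Each returned polynomial then factors over the blocks. The factors with $j\le t+1$ involve only $y_1,\dots,y_{t+1}$.

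Any other factor is the characteristic polynomial of a weighted subgraph on at most $k$ vertices. That subgraph is a forest, so only permutations consisting of fixed points and transpositions contribute to the determinant. The factor therefore depends on $y$ only through $y_{j-1}^2$ and $y_j^2$. We have a chain of order $k$, and Lemma 11 applies. ■

For finite $k$,
$$\Gamma_k=\max\big\{\Gamma_\infty,\ \min\{m,(\varepsilon\theta_k)^{-1/2}\}\big\},$$
and $\Gamma_k=\Gamma_\infty$ when $\tau\le\theta_k$. Lemmas 9, 12 and 13 therefore prove the classification.

**Theorem 14** *Let $0<\varepsilon\le1/2$ and $\tau\in[0,\infty]$. Suppose that $n\ge\varepsilon^{-2}$ if $k\in\{1,\infty\}$, and that $n\ge(10/\varepsilon^2)^{k+1}$ otherwise. For Problem (1) under Assumption 1,*
$$c\,\Gamma_k-1\le N_k\le C\,\Gamma_k\log^3(n/\varepsilon).$$
*The upper bound holds for every $n$, and for $k=\infty$ its logarithmic factor can be replaced by $\log^2(1/\varepsilon)$. The lower bound holds for all deterministic methods if $k\in\{1,\infty\}$ or $\tau\le\varepsilon^{1/3}$.*

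## 5 Application: limits of the second-order cone relaxation

### 5.1 The analytic center method

On Problem (1), the barrier of SOCCSM is a positively weighted sum of logarithms. Their arguments are cut polynomials, the function $1-\|y\|^2$, and the slacks of bounds on $z$. A sign change that preserves the cut polynomials preserves the barrier and its domain, and so it fixes the unique center.

With exact centers, SOCCSM is therefore symmetric. Under the hypotheses of Theorem 14, it needs at least $c\,\Gamma_2-1$ calls in the worst case, whatever weights it assigns to the cuts.

The bound for SDCs in Theorem 14 is independent of $n$. The next result shows that no such improvement of $\varepsilon^{-2}$ is possible for symmetric methods with SOCCs. It uses the oracle's freedom to choose a basis in a multiple eigenspace.

**Theorem 15** *For every $\tau\in[0,\infty]$, $N_2\ge c\min\{m,\varepsilon^{-2},\log n\}-1$.*

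**Proof.** Let $\Omega=\{\pm1\}^3$, a group with identity $e=(1,1,1)$. For $x\in\Omega$, put
$$a(x)=\frac{x_1+x_2+x_3}3,\qquad b(x)=\frac{x_1x_2+x_1x_3+x_2x_3}3.$$
Then $a(e)=b(e)=1$, and $a(x)-b(x)\in\{2/3,0,-2\}$ for $x\ne e$. For $\omega\in\Omega^{T-1}$, define
$$l_\omega(y)=-y_1+\sum_{j=1}^{T-1}[\omega_1=\dots=\omega_{j-1}=e]\,\big(a(\omega_j)y_j-b(\omega_j)y_{j+1}\big),$$
where the bracket is an indicator. Let $M(y)$ be diagonal with entries $l_\omega(y)/3$.

If $j$ is the first index with $\omega_j\ne e$, the sum telescopes to
$$l_\omega(y)=(a(\omega_j)-1)y_j-b(\omega_j)y_{j+1}.$$
If there is no such index, then $l_\omega(y)=-y_T$. Hence Assumption 1 holds, $f(y)\ge0$ when $y_T=0$, and $f(\mathbf1/\sqrt T)\le-1/(9\sqrt T)$.

At a query supported on the first $t$ coordinates, $l_\omega$ depends only on the prefix $(\omega_1,\dots,\omega_t)$. As eigenvectors, take the indicator of a prefix times a normalized character of the remaining factors. Entries of $B(y)$ between different prefixes vanish. A prefix other than $(e,\dots,e)$ gives a scalar block involving only $y_1,\dots,y_{t+1}$.

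On the prefix $(e,\dots,e)$, the entries of $3B(y)$ are Fourier coefficients of
$$-y_{t+1}+\sum_{j=t+1}^{T-1}[\omega_{t+1}=\dots=\omega_{j-1}=e]\,\big(a(\omega_j)y_j-b(\omega_j)y_{j+1}\big).$$
Since $a$ and $b$ have mean zero, term $j$ contributes only to characters whose last nontrivial factor is the $j$th. Moreover, $a$ and $b$ have no character in common. The diagonal entries are thus $-y_{t+1}$, and each off-diagonal entry is a multiple of a single variable.

This is a chain of order 2 with gap at least $1/(9\sqrt T)$. Apply Lemma 11 with the largest $T\le m$ such that $8^{T-1}\le n$ and $81T<\varepsilon^{-2}$. ■

### 5.2 Methods without symmetry

Lemma 13 cannot hold for all methods. When $\tau=\infty$ and $k=2$, one call determines $B(y)$ up to finitely many choices of signs. This leaves finitely many candidates for $\det(zI-M(y))$. The eigenvalues at a generic second query distinguish them, and so determine $f$.

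The exponent $2/3$ nevertheless persists under a different restriction, which allows randomization. For $\tau=\infty$, Algorithm 1 uses the SOCCs only through the value, gradient and Hessian of a function $\operatorname{tr}\phi(M(y))$. As in (3), these are weighted sums of constants, of the $b_{ii}$ and of the $b_{ij}^2$.

A *$\delta$-accurate summation oracle* receives $y\in\mathbb B$ and any smooth $\phi:\mathbb R\to\mathbb R$ with $|\phi'''|\le1$. It returns these three quantities, each with an arbitrary error of norm at most $\delta$.

**Theorem 16** *For $0<\varepsilon\le1/2$ and $0<\delta\le1$, there are a random instance of (1) satisfying Assumption 1, with $m$ and $n$ polynomial in $1/(\varepsilon\delta)$, and a $\delta$-accurate summation oracle with the following property. Every randomized method making fewer than $T=\lfloor\varepsilon^{-2/3}/5\rfloor$ calls fails to find an $\varepsilon$-optimal point with probability at least $1/2$.*

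**Proof.** Assume $T\ge1$. Use the matrix $G$ of Lemma 13 on $K_{d,d}$ with $d=256T^3$, and put $\hat G(u,v)=G(u,v)\oplus G(v,u)$. This matrix satisfies (13), has trace zero, and has squared Frobenius norm $2(u^2+v^2)$. Set
$$\zeta=\min\{\delta/16,\ T^{-1/2}/4\},\qquad m=T+\lceil2T^2/\zeta^2\rceil,$$
and let $D$ be the least even integer with $D\ge\max\{d,(16/\delta)^2\}$.

Choose $U=(u_1,\dots,u_T)$ uniformly among the $m\times T$ matrices with orthonormal columns. Write $x=U^Ty$ and $x_0=T^{-1/2}$. The quadratic form
$$q(y)=4\|y\|^2-4\|x\|^2+2x_T^2$$
lies between $0$ and $4\|y\|^2$, so it can be written as $\sum_{i=1}^m(w_i^Ty)^2$. Let $Z(y)$ be diagonal, with $D/2$ copies of each of the entries $\pm w_i^Ty/\sqrt D$. The instance is
$$M(y)=Z(y)\oplus\bigoplus_{j=1}^T\hat G(x_{j-1},x_j).$$
Since $\|Z(y)\|\le2\|y\|/\sqrt D$, Assumption 1 holds and $f^*\le T^{-3/2}/8$. If $|x_T|\le\zeta$, then (13) gives $f(y)\ge T^{-3/2}/4>f^*+\varepsilon$.

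For $0\le t<T$, form $\Phi_t$ from $\operatorname{tr}\phi(M(y))$ by replacing the contributions of $Z$ and of the blocks $j\ge t+2$ by their second-order Taylor polynomials at the origin. These polynomials have no linear term. The identity
$$\tfrac12q(y)+\sum_{j=1}^T(x_{j-1}^2+x_j^2)=x_0^2+2\|y\|^2$$
shows that their quadratic part is
$$\phi''(0)\Big(x_0^2+2\|y\|^2-\sum_{j\le t+1}(x_{j-1}^2+x_j^2)\Big).$$
Thus $\Phi_t$ depends on $U$ only through $u_1,\dots,u_{t+1}$.

We next bound the error of this replacement. In an eigenbasis of $X$, the third derivative of $\operatorname{tr}\phi(X)$ in direction $E$ is
$$2\sum_{i,j,l}\phi'[\lambda_i,\lambda_j,\lambda_l]\,E_{ij}E_{jl}E_{li}.$$
The second divided differences of $\phi'$ are at most $1/2$ in absolute value, so this is at most $\|E\|_F^3$ in absolute value. As a function of $x_{>t}=(x_{t+1},\dots,x_T)$, the contribution of the replaced blocks therefore has third derivative of norm at most 8. Direct differentiation gives the bound $8/\sqrt D$ for the contribution of $Z$.

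On $\mathbb B$, the value, gradient and Hessian of $\Phi_t$ consequently have errors at most
$$8\|x_{>t}\|+8/\sqrt D.\tag{14}$$

The oracle answers call $i$ from $\Phi_{i-1}$ whenever that answer is $\delta$-accurate, and answers exactly otherwise. We finish with the usual random rotation argument; compare Woodworth and Srebro [22]. Consider the run in which $\Phi_{i-1}$ is always used, and list its points $y^1,\dots,y^T$ as in Lemma 11.

The point $y^i$ is determined by the random seed and $u_1,\dots,u_{i-1}$. Given these, each $u_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $m-T$. Hence
$$\mathbb E\sum_{i=1}^T\sum_{j\ge i}(u_j^Ty^i)^2\le\frac{T^2}{m-T}\le\frac{\zeta^2}2.$$
With probability at least $1/2$, the sum is at most $\zeta^2$. In that event all errors (14) are at most $\delta$, so this run is the actual run. Its output has $|x_T|\le\zeta$ and is not $\varepsilon$-optimal. ■

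## 6 Conclusions

We determined, up to logarithmic factors, how many oracle calls symmetric methods need for eigenvalue optimization over a ball with linear, second-order cone and semidefinite cuts. In high dimension and for polynomially large matrices, SOCCs improve on linear cuts once the tolerance is well above $\varepsilon$. They match the SDC until the tolerance reaches $\varepsilon^{1/3}$. Beyond that point their complexity stays at $\varepsilon^{-2/3}$, and principal submatrices of any fixed larger order do not help. For exponentially large matrices, their worst case is again $\varepsilon^{-2}$.

These results count oracle calls, so they do not conflict with the running times reported in [19]. The upper bound $\varepsilon^{-2/3}$ is attained by Algorithm 1. Whether an analytic center method attains it remains open.

## References

[1] A. d'Aspremont, *Smooth optimization with approximate gradient*, SIAM Journal on Optimization, 19 (2008).

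[2] D. Bertsimas and R. Cory-Wright, *On polyhedral and second-order cone decompositions of semidefinite optimization problems*, Operations Research Letters, 48 (2020).

[3] G. Blekherman, S. S. Dey, M. Molinaro, and S. Sun, *Sparse PSD approximation of the PSD cone*, Mathematical Programming, 191 (2022).

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, *Acceleration with a ball optimization oracle*, NeurIPS (2020), arXiv:2003.08078.

[5] J. Cullum, W. E. Donath, and P. Wolfe, *The minimization of certain nondifferentiable sums of eigenvalues of symmetric matrices*, Mathematical Programming Study, 3 (1975).

[6] L. Ding and B. Grimmer, *Revisiting spectral bundle methods: primal-dual (sub)linear convergence rates*, SIAM Journal on Optimization, 33 (2023).

[7] N. Doikov, *Minimizing quasi-self-concordant functions by gradient regularization of Newton method*, arXiv:2308.14742 (2023).

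[8] N. Doikov and Yu. Nesterov, *Contracting proximal methods for smooth convex optimization*, SIAM Journal on Optimization, 30 (2020).

[9] P. Erdős and H. Sachs, *Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl*, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe, 12 (1963).

[10] C. Helmberg and F. Rendl, *A spectral bundle method for semidefinite programming*, SIAM Journal on Optimization, 10 (2000).

[11] S. P. Karimireddy, S. U. Stich, and M. Jaggi, *Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients*, arXiv:1806.00413 (2018).

[12] S. Kim, M. Kojima, and M. Yamashita, *Second order cone programming relaxation of a positive semidefinite constraint*, Optimization Methods and Software, 18 (2003).

[13] Y.-H. Li and V. Cevher, *Convergence of the exponentiated gradient method with Armijo line search*, Journal of Optimization Theory and Applications, 181 (2019).

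[14] A. W. Marcus, D. A. Spielman, and N. Srivastava, *Interlacing families I: Bipartite Ramanujan graphs of all degrees*, Annals of Mathematics, 182 (2015).

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[17] Yu. Nesterov, *Smoothing technique and its applications in semidefinite optimization*, Mathematical Programming, 110 (2007).

[18] M. R. Oskoorouchi and J.-L. Goffin, *A matrix generation approach for eigenvalue optimization*, Mathematical Programming, 109 (2007).

[19] M. R. Oskoorouchi and J. E. Mitchell, *A second-order cone cutting surface method: complexity and application*, manuscript of August 7, 2006; Computational Optimization and Applications, 43 (2009).

[20] F. Oustry, *A second-order bundle method to minimize the maximum eigenvalue function*, Mathematical Programming, 89 (2000).

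[21] H. R. Stahl, *Proof of the BMV conjecture*, Acta Mathematica, 211 (2013), arXiv:1107.4875.

[22] B. Woodworth and N. Srebro, *Lower bound for randomized first order convex optimization*, arXiv:1709.03594 (2017).
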